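# Near-Optimal Bases for the Approximate Vanishing Ideal and the Limit of Basis Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kera and Hasegawa proved that gradient-normalized basis construction generates the vanishing ideal of $m$ points in $\mathbb R^n$ degree by degree. Their basis can be highly redundant, and they conjectured a gradient test for redundancy. We strengthen their theorem and determine how far such reduction can go. (i) An algorithm that never handles monomials computes a smallest H-basis in $O(n^3m^3)$ operations. The output has at most $2nm^{1-1/n}$ elements and is stable under noise. (ii) At each degree, an initial segment of the output exceeding the optimal size by at most $n$ almost surely suffices for the original guarantee. (iii) The conjecture is false, and deciding redundancy is EXPSPACE-complete already for cubics. Unconditionally, no polynomial-space algorithm approximates the optimal basis size within a factor $m^{1-\eta}$, for any fixed $\eta>0$.

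## 1 Introduction

Basis construction algorithms describe a finite set $X\subset\mathbb R^n$ by polynomials that vanish, or nearly vanish, on it. Each polynomial becomes a feature or a constraint in later processing, so the size of the basis matters.

The main theorem of Kera and Hasegawa (2020) guarantees that their gradient-normalized algorithm returns a *compatible* basis: every vanishing polynomial is generated by basis polynomials of no larger degree. We address three issues that this guarantee leaves open.

**Size of the basis**—The algorithm can return nearly $m=|X|$ polynomials where two suffice. A smallest H-basis, the usual remedy in computer algebra, can itself be far larger than a smallest compatible basis.

**Noisy input**—The theorem concerns zero tolerance. One would also like to recover a minimal basis of the clean points from perturbed points.

**Recognition of redundancy**—Their basis reduction rests on the conjecture that redundancy is equivalent to a pointwise linear dependence of gradients.

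Our contributions are as follows.

- We propose Minimal Basis Construction (MBC), which discards unnecessary candidates before the eigenvalue problem is solved. It returns a smallest H-basis whose initial segments form a nearly smallest compatible basis (Theorem 2).
- We show that its size bound is optimal within a factor of four among all compatible bases, for an explicit range of high-dimensional parameters (Proposition 1). We also prove consistency under similarity transformations and recovery under noise (Proposition 2).
- We disprove and repair the conjecture (Proposition 3). We then show that exact reduction, and even coarse approximation of the optimal size, is EXPSPACE-hard (Theorem 3).

## 2 Related Work

The Simple Basis Construction (SBC) algorithm (Kera and Hasegawa 2019; 2020) is a normalized form of Vanishing Component Analysis (Livni et al. 2013). Kera and Hasegawa (2021, Proposition 4.5) state the size bound $n(m-n)$ for it. They also bound the effect of noise on the extent of vanishing. Kera and Kehrein (2025) develop a related normalization for border bases.

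Smallest H-bases correspond to minimal generating sets of the homogenized ideal. These can be computed in polynomial time with a monomial order (Marinari, Möller, and Mora 1993; Cioffi 1999). Sauer (2001) and Rodriguez Bazan and Hubert (2020) avoid the order, but work in full spaces of forms.

The closest algorithm to ours is that of Fortuna, Gianni, and Trager (2012). It selects monomials by pivoting, needs no order, and finds minimal generators up to degree $s$ in $O(sn^4m^3)$ operations. Thus polynomial-time computability of a smallest H-basis is known. MBC lowers this cost bound, selects no monomials, and has proved guarantees under noise and truncation.

Several of our tools are classical. Counting generators by Koszul homology is standard (Green 1984). Our matrices $A_k$ are recurrence matrices of discrete orthogonal polynomials (Xu 2004), used in the spirit of Mourrain's (1999) commutation criterion. Sharp upper bounds for numbers of homogeneous generators are due to Elias, Robbiano, and Valla (1991), and we give a short proof of the form we need. The truncation argument is a dimension count of the type underlying Forster's (1964) bound.

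Ideals generated by the low-degree equations of general points were studied by Gesmundo, Kayser, and Telen (2023). Mayr and Meyer (1982) proved hardness of membership in arbitrary ideals. To our knowledge, no such hardness was known for the ideals determined by an explicitly listed point set.

## 3 Preliminaries

### 3.1 Two notions of a basis

Let $X$ consist of $m\ge1$ distinct points, and let $\mathcal I(X)\subset\mathcal P=\mathbb R[x_1,\dots,x_n]$ be its vanishing ideal. For a list $H$ of polynomials, $H(X)$ is its evaluation matrix and $H\boldsymbol v$ is the linear combination with coefficients $\boldsymbol v$. The sublists of degree exactly $t$ and at most $t$ are $H_t$ and $H^t$. The matrix $\mathfrak N(H)$ is the Gram matrix for the form $\sum_{\boldsymbol x\in X}\nabla h(\boldsymbol x)\cdot\nabla h'(\boldsymbol x)$.

Let $\mathcal P^t$ be the space of polynomials of degree at most $t$, with $\mathcal P^{-1}=0$. Put
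$$\mathcal I^t=\mathcal I(X)\cap\mathcal P^t,\qquad J_t=\langle\mathcal I^t\rangle,\qquad R_t=\mathcal I^{t-1}+\sum_kx_k\mathcal I^{t-1}.$$
For a finite $G\subset\mathcal I(X)\setminus\{0\}$, put $\langle G\rangle_t=\sum_{g\in G^t}\mathcal P^{t-\deg g}g$.

**Definition 1.** The set $G$ is a *compatible basis* if $\mathcal I^t\subset\langle G^t\rangle$ for all $t$. It is an *H-basis* if $\mathcal I^t=\langle G\rangle_t$ for all $t$.

Every H-basis is compatible. Let $\mu_t$ be the least number of elements of $\mathcal I^t$ that generate the module $J_t/J_{t-1}$, and let $\beta_t=\dim\mathcal I^t/R_t$.

**Lemma 1.** *The set $G$ is compatible if and only if each $G_t$ generates $J_t/J_{t-1}$. It is an H-basis if and only if each $G_t$ spans $\mathcal I^t/R_t$.*

The optimal sizes are therefore $\mu(X)=\sum_t\mu_t$ and $\beta(X)=\sum_t\beta_t$.

### 3.2 Simple Basis Construction

SBC builds nonvanishing polynomials $F_t$ and vanishing polynomials $G_t$. Its candidates are the variables at degree one, and the products of $F_1$ with $F_{t-1}$ afterwards. It orthogonalizes them against $F^{t-1}$ on $X$ and splits their span by a generalized eigenvalue problem. We always use it with the gradient normalization $\mathfrak N$.

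**Theorem 1** (Kera and Hasegawa 2020). *At tolerance $\epsilon=0$, SBC returns a compatible basis $G$, and $\mathcal P^t\subset\operatorname{span}(F^t)+\langle G^t\rangle$ for every $t$.*

## 4 Proposed Method

All proofs are given in the supplementary material.

### 4.1 Minimal Basis Construction

Redundant candidates arise because $x_j(x_kf)$ and $x_k(x_jf)$ reach the same polynomial along different routes. The resulting directions can be read from evaluation vectors.

MBC receives $X$ and $\epsilon\ge0$, and starts from $F_0=\{1\}$. Let $\bar F_t$ be $F_t$ rescaled to have unit evaluation vectors. Put $U_t=\bar F_t(X)$ and $h_t=|F_t|$. For $t=1,2,\dots$, the algorithm performs four steps.

**Step 1: Form the candidates.** Set
$$C_t^{\rm pre}=(x_1\bar F_{t-1},\dots,x_n\bar F_{t-1}),\qquad C_t=C_t^{\rm pre}-F^{t-1}F^{t-1}(X)^\dagger C_t^{\rm pre}(X).$$

**Step 2: Discard the commutation directions.** Set $K_1=0$. For $t\ge2$, let
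$$A_k=U_{t-1}^\top\operatorname{diag}(x_k(X))\,U_{t-2},$$
and let $K_t$ be the matrix of order $nh_{t-1}$ with blocks
$$(K_t)_{jk}=\delta_{jk}\sum_lA_lA_l^\top-A_kA_j^\top .$$
Let the columns of $W_t$ be an orthonormal basis of the sum of its eigenspaces with eigenvalue at most $\epsilon^2$. Set $\widetilde C_t=C_tW_t$.

**Step 3: Solve the normalized eigenvalue problem.** Find $V=(\boldsymbol v_i)$ such that
$$V^\top\mathfrak N(\widetilde C_t)V=I,\qquad V^\top\widetilde C_t(X)^\top\widetilde C_t(X)V=\operatorname{diag}(\lambda_i).$$
If $\mathfrak N(\widetilde C_t)$ is singular, work in the orthogonal complement of its kernel. This never happens for $\epsilon=0$.

**Step 4: Split and mix.** Put $\widetilde C_t\boldsymbol v_i$ into $G_t$ if $\sqrt{\lambda_i}\le\epsilon$, and into $F_t$ otherwise. Multiply the list $G_t$ by a uniformly random orthogonal matrix. If $F_t$ is empty, return $G=G^t$ and $F=F^t$.

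The evaluation vectors of $F$ are nonzero and mutually orthogonal, so $|F|\le m$ and the algorithm terminates. Mixing preserves both the unit gradient norm and the bound $\|g(X)\|\le\epsilon$.

**Theorem 2.** *For $\epsilon=0$, MBC has the following properties.*

1. *For every $t$, $\langle G\rangle_t=\mathcal I^t$ and $\mathcal P^t=\operatorname{span}(F^t)\oplus\langle G\rangle_t$.*
2. *For every $t$, $|G_t|=\beta_t$. Neither SBC nor any H-basis has fewer vanishing polynomials at any degree.*
3. *If $d\ge1$ is an integer with $\binom{n+d-1}{n}\le m$, then $|G|\le nm/d$. In particular, $|G|\le2nm^{1-1/n}$.*
4. *With probability one, the first $\min(\beta_t,\mu_t+n)$ elements of each $G_t$ together form a compatible basis.*
5. *The total cost is $O(n^3m^3)$ operations, counting a symmetric eigendecomposition of order $p$ as $O(p^3)$.*

Statement 1 implies the conclusion of Theorem 1 and also controls the degrees of the multipliers. Statement 4 goes below the size of a smallest H-basis. Given any budgets $k_t$ that some compatible basis meets, it provides a compatible basis with at most $k_t+n$ polynomials of degree $t$.

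The size bound has little room for improvement.

**Proposition 1.** *Let $d\ge1$ be an integer.*

1. *For $m=\binom{n+d-1}{n}$, some $X$ has $\beta(X)=nm/d$.*
2. *For $n\ge2d$ and $m=2\binom{n+d-1}{n}$, some $X$ has $\mu(X)\ge nm/(4d)$.*
3. *For fixed $n\ge3$, there are arbitrarily large $X$ with $\mu(X)=\Omega(m^{1-2/n})$.*

The last two statements apply to every method with the guarantee of Theorem 1, whatever its running time.

### 4.2 Transformed and noisy input

**Proposition 2.**

1. *Let $\tau(\boldsymbol x)=\alpha O\boldsymbol x+\boldsymbol b$, with $O$ orthogonal and $\alpha\ne0$. The map $h\mapsto h\circ\tau$ carries the spans of $F_t$ and $G_t$ computed from $(\tau(X),|\alpha|\epsilon)$ onto those computed from $(X,\epsilon)$.*
2. *For every finite set $X^*$ there are $c,\epsilon_0>0$ with the following property. Suppose that $X$ is obtained by moving each point by at most $\delta$, and that $c\delta\le\epsilon\le\epsilon_0$. Then $|G_t|=\beta_t(X^*)$ for every $t$. Moreover, $G$ differs from a smallest H-basis of $\mathcal I(X^*)$ by at most $c\delta$ in each coefficient.*

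### 4.3 The limit of basis reduction

Call $g\in G_t$ *redundant* if $g\in\langle G^{t-1}\rangle$. Conjecture 1 of Kera and Hasegawa (2020) concerns the output of SBC at $\epsilon=0$. It asserts that $g$ is redundant exactly when, at each point of $X$, its gradient lies in the span of the gradients of $G^{t-1}$.

**Proposition 3.** *The conjecture fails for $X=\{0,1\}^3\setminus\{(1,1,1)\}$. On the other hand, for any $X$, let $(G,F)$ be the output of MBC at $\epsilon=0$, and let $g\in\mathcal I^t$. Then $g\in\langle G^{t-1}\rangle_t$ if and only if there are $a_{g'}\in\operatorname{span}(F^{t-\deg g'})$ such that*
$$\nabla g(\boldsymbol x)=\sum_{g'\in G^{t-1}}a_{g'}(\boldsymbol x)\nabla g'(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in X.$$

The repaired test is a linear system of polynomial size, and it detects redundancy with degree-bounded multipliers. Without the degree bound, no efficient test exists.

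**Theorem 3.** *Let the input be a list of points $X\subset\mathbb Z^n$, with $n$ part of the input.*

1. *Deciding whether $J_3=J_2$ is EXPSPACE-complete. This is the question of whether all cubics in a compatible basis, such as the output of SBC, are redundant.*
2. *For every fixed $0<\eta<1/2$, it is EXPSPACE-hard to distinguish $\mu(X)\le m^\eta$ from $\mu(X)\ge m^{1-\eta}$.*

*Consequently, no polynomial-space algorithm decides redundancy, or always returns a compatible basis of size less than $m^{1-2\eta}\mu(X)$.*

Together, Theorems 2 and 3 locate the difficulty. Nearly optimal polynomials can be listed efficiently, but one cannot efficiently decide where to cut the list.

## 5 Results

We illustrate the two reductions with exact examples. No numerical experiments are reported.

### 5.1 Points on a circle

Let $X$ be the $m$th roots of unity, where $m=2k\ge6$. Write $\zeta=x_1+ix_2$ and $q=x_1^2+x_2^2-1$.

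By rotational symmetry, the set $F_t$ of SBC spans the real and imaginary parts of $\zeta^t$ for $t<k$. SBC therefore finds $q$ and, for each $3\le t\le k$, two polynomials spanning the real and imaginary parts of $\zeta^{t-2}q$. It returns at least $m-3$ polynomials.

The polynomials $q$ and $\operatorname{Im}\zeta^k$ have coprime leading forms. They thus form an H-basis of an ideal of codimension $2k$, which must be $\mathcal I(X)$. MBC returns two polynomials.

### 5.2 Simplex grids

Let $\Delta(n,a)=\{\boldsymbol y\in\mathbb Z_{\ge0}^n:\sum y_i\le a\}$, a set of $\binom{n+a}{n}$ points. We will use two facts about it.

**(G1)** No nonzero polynomial of degree at most $a$ vanishes on $\Delta(n,a)$. Indeed, the basis $\prod_i\binom{x_i}{\gamma_i}$, $|\gamma|\le a$, has a unitriangular evaluation matrix.

**(G2)** With $[y]=y(y-1)\cdots(y-a)$, its vanishing ideal is generated by $[x_1],\dots,[x_n]$ and $[\sum x_i]$. The quotient by the first $n$ polynomials is the ring of functions on $\{0,\dots,a\}^n$, and the last one cuts out the simplex.

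For $X=\Delta(n,d-1)$, these facts give $\beta_d=\binom{n+d-1}{d}$ and $\mu(X)=\mu_d\le n+1$. For $n=10$ and $d=5$, there are 1001 points and every H-basis has at least 2002 elements. The first 21 polynomials returned by MBC almost surely form a compatible basis.

## 6 Conclusion

One additional projection makes gradient-normalized basis construction return a smallest H-basis, stably under noise. Random mixing then makes its initial segments nearly optimal for the original guarantee. Finding the optimal size is intractable even approximately.

Two questions remain open. For fixed $n\ge3$, we only place the worst case of $\mu(X)$ between the orders $m^{1-2/n}$ and $m^{1-1/n}$. Also, the constants in Proposition 2 depend on the clean points and are not estimated here.

## References

- Cioffi, F. 1999. Minimally generating ideals of points in polynomial time using linear algebra. *Ricerche Mat.* 48.
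- Elias, J.; Robbiano, L.; and Valla, G. 1991. Number of generators of ideals. *Nagoya Math. J.* 123.
- Forster, O. 1964. Über die Anzahl der Erzeugenden eines Ideals in einem Noetherschen Ring. *Math. Z.* 84.
- Fortuna, E.; Gianni, P.; and Trager, B. 2012. Ideals of curves given by points. arXiv:1202.6493.
- Gesmundo, F.; Kayser, L.; and Telen, S. 2023. Hilbert functions of chopped ideals. arXiv:2307.02560.
- Green, M. 1984. Koszul cohomology and the geometry of projective varieties. *J. Differential Geom.* 19.
- Kera, H., and Hasegawa, Y. 2019. Spurious vanishing problem in approximate vanishing ideal. *IEEE Access* 7.
- Kera, H., and Hasegawa, Y. 2020. Gradient boosts the approximate vanishing ideal. *AAAI*. arXiv:1911.04174.
- Kera, H., and Hasegawa, Y. 2021. Monomial-agnostic computation of vanishing ideals. arXiv:2101.00243.
- Kera, H., and Kehrein, A. 2025. Gradient-weighted, data-driven normalization for approximate border bases. arXiv:2506.09529.
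- Livni, R., et al. 2013. Vanishing component analysis. *ICML*.
- Marinari, M. G.; Möller, H. M.; and Mora, T. 1993. Gröbner bases of ideals defined by functionals with an application to ideals of projective points. *AAECC* 4.
- Mayr, E. 1989. Membership in polynomial ideals over Q is exponential space complete. *STACS*.
- Mayr, E., and Meyer, A. 1982. The complexity of the word problems for commutative semigroups and polynomial ideals. *Adv. Math.* 46.
- Mourrain, B. 1999. A new criterion for normal form algorithms. *AAECC-13*.
- Rodriguez Bazan, E., and Hubert, E. 2020. Ideal interpolation, H-bases and symmetry. *ISSAC*.
- Sauer, T. 2001. Gröbner bases, H-bases and interpolation. *Trans. Amer. Math. Soc.* 353.
- Xu, Y. 2004. On discrete orthogonal polynomials of several variables. *Adv. Appl. Math.* 33.

---

# Supplementary Material

## A Proof of Lemma 1

Compatibility means that $\langle G^t\rangle=J_t$ for all $t$. Both claims follow by induction from $\mathcal I^0=0$ and the identities
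$$\langle G^t\rangle=\langle G^{t-1}\rangle+\langle G_t\rangle,\qquad \langle G\rangle_t=\mathcal P^1\langle G\rangle_{t-1}+\operatorname{span}(G_t).$$
Here a product of spaces means the span of the products. ∎

## B Proof of Theorem 2

The first lemma is a degree-controlled form of Lemmas 1 and 2 of Kera and Hasegawa (2020).

**Lemma S1.** *Let $t\ge1$, $h\in\mathcal P^t$, and $\nabla h=0$ on $X$. Then $h\in\mathcal P^{t-1}+R_t$. If also $h\in\mathcal I(X)$, then $h\in R_t$.*

*Proof.* Euler's identity gives $h=t^{-1}\sum_kx_k\partial_kh+r$ with $r\in\mathcal P^{t-1}$. Each $\partial_kh$ lies in $\mathcal I^{t-1}$. If $h$ vanishes on $X$, so does $r$. ∎

**Lemma S2.** *Assume $\mathcal P^s=\operatorname{span}(F^s)\oplus\mathcal I^s$ for all $s<t$. Then*
$$\varphi:\mathbb R^{nh_{t-1}}\to\mathcal P^t/(\mathcal P^{t-1}+R_t),\qquad \boldsymbol v\mapsto[C_t\boldsymbol v],$$
*is surjective, and its kernel is the image of $K_t$.*

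*Proof.* For $t=1$, the map is bijective because $R_1=0$. Let $t\ge2$, and put $a(p)=U_{t-1}^\top p(X)$ for $p\in\mathcal P^{t-1}$.

By the assumption and orthogonality, $a$ vanishes on $\mathcal P^{t-2}+\mathcal I^{t-1}$, and $p-\bar F_{t-1}a(p)$ lies in that space. Hence
$$\varphi\big(a(p_1),\dots,a(p_n)\big)=\Big[\sum_kx_kp_k\Big]\qquad(p_k\in\mathcal P^{t-1}).\tag{S1}$$
This proves surjectivity.

Let $q\in\mathcal P^{t-2}$ and $\boldsymbol w=U_{t-2}^\top q(X)$. Then $q-\bar F_{t-2}\boldsymbol w\in\mathcal P^{t-3}+\mathcal I^{t-2}$, so
$$a(x_kq)=A_k\boldsymbol w.\tag{S2}$$

For $j<k$, let $B_{jk}$ be the block column with $A_k$ in block $j$, $-A_j$ in block $k$, and zeros elsewhere. Then $K_t=\sum_{j<k}B_{jk}B_{jk}^\top$, so its image is the sum of the images of the $B_{jk}$. Take $p_j=x_kq$, $p_k=-x_jq$, and all other $p_l=0$ in (S1). Together with (S2), this gives $\varphi B_{jk}=0$.

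Conversely, suppose $\varphi(\boldsymbol v_1,\dots,\boldsymbol v_n)=0$. There are $g_k\in\mathcal I^{t-1}$ such that $\sum_kx_k(\bar F_{t-1}\boldsymbol v_k-g_k)\in\mathcal P^{t-1}$. Let $p_k$ be the homogeneous part of degree $t-1$ of $\bar F_{t-1}\boldsymbol v_k-g_k$. Then $a(p_k)=\boldsymbol v_k$ and $\sum_kx_kp_k=0$.

Differentiation gives $p_j=-\sum_kx_k\partial_jp_k$, while Euler's identity gives $(t-1)p_j=\sum_kx_k\partial_kp_j$. Adding these,
$$p_j=\sum_kx_kq_{jk},\qquad q_{jk}=\frac{\partial_kp_j-\partial_jp_k}{t}=-q_{kj}.$$
By (S2), $\boldsymbol v=\sum_{j<k}B_{jk}U_{t-2}^\top q_{jk}(X)$, which lies in the image of $K_t$. ∎

### Statements 1 and 2

We prove $\mathcal P^t=\operatorname{span}(F^t)\oplus\mathcal I^t$ by induction. The case $t=0$ is clear.

At $\epsilon=0$, the columns of $W_t$ form a basis of the orthogonal complement of the image of $K_t$. By Lemma S2, $\widetilde C_t$ is a basis of a complement of
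$$\mathcal P^{t-1}+R_t=\operatorname{span}(F^{t-1})\oplus R_t$$
in $\mathcal P^t$. By Lemma S1, $\mathfrak N(\widetilde C_t)$ is positive definite. Steps 3 and 4 therefore only change the basis of this complement, and
$$\mathcal P^t=\operatorname{span}(F^t)\oplus\operatorname{span}(G_t)\oplus R_t.$$
Evaluation on $X$ is injective on the first summand and zero on the others. Thus $\mathcal I^t=\operatorname{span}(G_t)\oplus R_t$. This completes the induction step and gives $|G_t|=\beta_t$.

Suppose MBC stops at degree $T$. Then $\mathcal P^T=\mathcal P^{T-1}+\mathcal I^T$. Repeated multiplication by $\mathcal P^1$ gives $\mathcal P^t=\mathcal P^{t-1}+R_t$ for all $t>T$. At these degrees, $\mathcal I^t=R_t$ and $\mathcal P^t=\operatorname{span}(F)\oplus\mathcal I^t$. By Lemma 1, $G$ is an H-basis that is smallest at every degree.

It remains to check that the output $(G',F')$ of SBC is also an H-basis. Theorem 1 and orthogonality give $\mathcal P^s=\operatorname{span}(F'^s)\oplus\mathcal I^s$. Since $\mathcal P^t=\mathcal P^1\mathcal P^{t-1}$, the candidates of SBC span $\mathcal P^t$ modulo $\mathcal P^{t-1}+R_t$. SBC drops only combinations with zero gradient, and these lie in $\mathcal P^{t-1}+R_t$ by Lemma S1. Hence $\mathcal P^t=\operatorname{span}(F'^t)+\operatorname{span}(G'_t)+R_t$, so $G'_t$ spans $\mathcal I^t/R_t$.

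### Statement 3

Let $M$ be the space of homogeneous parts of degree $t-1$ of the elements of $\mathcal I^{t-1}$. It has codimension $h_{t-1}$ among forms of that degree. By the decomposition above, $\sum_kx_kM$ has codimension $h_t+\beta_t$ among forms of degree $t$.

Fix a monomial order, for this proof only. Let $E$ index the monomials of degree $t-1$ that are not leading monomials of $M$. Define $E'$ likewise in degree $t$ for $\sum_kx_kM$. If $\gamma\in E'$ and $\gamma_k>0$, then $\gamma-e_k\in E$. Therefore
$$h_t+\beta_t=\sum_{\gamma\in E'}\sum_k\frac{\gamma_k}{t}\le\sum_{\gamma\in E}\sum_k\frac{\gamma_k+1}{t}=h_{t-1}\frac{t-1+n}{t}.$$
Summing over $t\ge1$ and using $\sum_{t\ge0}h_t=m$ gives
$$|G|\le1+(n-1)\sum_{t\ge0}\frac{h_t}{t+1}.$$

Put $s_t=\binom{n+t-1}{t}\ge h_t$ and $N=\sum_{t<d}s_t=\binom{n+d-1}{n}$. Since the weights $1/(t+1)$ decrease,
$$\sum_t\frac{h_t}{t+1}\le\sum_{t<d}\frac{s_t}{t+1}+\frac{m-N}{d+1}.$$
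We have $s_{t+1}-s_t=(n-1)s_t/(t+1)$ and $s_d=nN/d$. Thus
$$|G|\le s_d+\frac{(n-1)(m-N)}{d+1}\le\frac{nm}{d}.$$
For the largest admissible $d$, we have $m<\binom{n+d}{n}\le(d+1)^n\le(2d)^n$. This gives the second bound.

### Statement 4

Put $b=\beta_t$ and $k=\mu_t+n$. We may assume $k<b$. Before mixing, the $b$ elements of $G_t$ generate $J_t/J_{t-1}$. They present this module as the cokernel of a polynomial matrix $\Phi$ with $b$ rows. Since the module has $\mu_t$ generators,
$$\rho(\xi):=b-\operatorname{rank}\Phi(\xi)\le\mu_t\qquad(\xi\in\mathbb C^n).$$

Consider the algebraic set
$$Z=\{(\xi,W)\in\mathbb C^n\times\mathbb C^{b\times k}:\operatorname{rank}(\Phi(\xi)\ \ W)<b\}.$$
Its fiber over $\xi$ is empty if $\rho(\xi)=0$. Otherwise, the fiber is the preimage of the rank-deficient $\rho(\xi)\times k$ matrices under a linear surjection. It has codimension $k-\rho(\xi)+1\ge n+1$. Hence $\dim Z\le bk-1$, and a real Gaussian matrix $W$ almost surely lies outside the projection of $Z$.

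For such a $W$, the $b\times b$ minors of $(\Phi\ \ W)$ have no common complex zero. By the Nullstellensatz, they generate the unit ideal. They also annihilate the cokernel of $(\Phi\ \ W)$, so $G_tW$ generates $J_t/J_{t-1}$.

This property depends only on the column span of $W$. That span has the same distribution as the span of the first $k$ columns of a uniformly random orthogonal matrix. Lemma 1 now applies.

### Statement 5

Store each polynomial through its defining linear combination, together with its values and gradients on $X$. The product rule gives the gradients of the pre-candidates.

Put $p_t=nh_{t-1}$. Step 1 and the matrices $A_k$ cost $O(nm^2p_t)$. The remaining matrix products cost $O(nmp_t^2)$, and the decompositions cost $O(p_t^3)$. Since $\sum_tp_t\le nm$, the total is $O(n^3m^3)$. ∎

## C Proof of Proposition 1

For statement 1, take $X=\Delta(n,d-1)$. By (G1), $\mathcal I^{d-1}=0$ and $\beta_d=\dim\mathcal P^d-m=nm/d$. Theorem 2 gives the matching upper bound on $\beta(X)$.

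For the other statements, observe that if $\mathcal I^d$ consists only of forms of degree $d$, every compatible basis must span it. In that case $\mu(X)\ge\dim\mathcal I^d$.

For statement 2, let $Y=de_1+\Delta(n,d-1)$ and $X=Y\cup2Y$. The first coordinate shows that this union is disjoint. Write $g\in\mathcal I^d$ as a sum of forms $g_j$ of degree $j$. The polynomial
$$g(2\boldsymbol x)-2^dg(\boldsymbol x)=\sum_{j<d}(2^j-2^d)g_j(\boldsymbol x)$$
vanishes on $Y$, so it is zero by (G1). Thus $\mathcal I^d$ is the space of forms of degree $d$ vanishing on $Y$. Its dimension is at least
$$\binom{n+d-1}{d}-|Y|=\frac m2\Big(\frac nd-1\Big)\ge\frac{nm}{4d}.$$

For statement 3, let $Y=\{1\}\times\Delta(n-1,d-1)$ and $X=\bigcup_{j=0}^djY$, so that $m=\Theta(d^n)$. Every $g\in\mathcal I^d$ vanishes on each line through the origin and a point of $Y$. Its homogeneous parts therefore vanish on $Y$, and those of degree below $d$ are zero by (G1). Finally,
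$$\dim\mathcal I^d\ge\binom{n+d-1}{n-1}-|Y|=\binom{n+d-2}{n-2}=\Theta(d^{n-2}).\qquad∎$$

## D Proof of Proposition 2

Replacing $\bar F_{t-1}$ and $\bar F_{t-2}$ by other bases of their spans with orthonormal evaluation vectors changes Steps 1 and 2 only by orthogonal changes of coordinates. The output spans do not depend on these choices.

**Statement 1.** We use induction on $t$, choosing corresponding bases at lower degrees so that the two runs share the matrices $U_s$.

Since $U_{t-1}^\top U_{t-2}=0$, the transformed run has the matrices $\alpha\sum_lO_{kl}A_l$ in place of $A_k$. Its matrix in Step 2 is therefore $\alpha^2(O\otimes I)K_t(O\otimes I)^\top$. Its candidates pull back to $\alpha C_t(O\otimes I)^\top$, because Step 1 removes the translation terms. Hence the retained spaces correspond.

For corresponding polynomials, the ratio of the evaluation norm to the gradient norm is multiplied by $|\alpha|$. The splittings in Step 4 thus correspond as well.

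**Statement 2.** Let $h_t^*$ and $\beta_t^*$ be the numbers obtained from $(X^*,0)$. For $X$ near $X^*$, consider an auxiliary run with prescribed ranks. It keeps the $h_t^*+\beta_t^*$ smallest eigenvalues in Step 2, and assigns the $\beta_t^*$ smallest eigenvalues of Step 3 to $G_t$.

We show by induction that its output spans depend smoothly on $X$ near $X^*$. Choose smooth bases at lower degrees, with orthonormal evaluation vectors. Then $C_t$ and $B=(B_{jk})_{j<k}$ are smooth, and $K_t=BB^\top$.

At $X^*$, the kernel of $K_t$ has dimension exactly $h_t^*+\beta_t^*$. The selected eigenvalues are thus separated from the rest, and their spectral subspace is smooth. Singular values are Lipschitz functions of a matrix. Hence the square roots of the selected eigenvalues are $O(\delta)$, while the others stay above a positive constant.

Choose a smooth orthonormal basis $W_t$ of this subspace. The matrix $\mathfrak N(\widetilde C_t)$ is positive definite at $X^*$, and hence nearby. Apply the same argument to the smooth matrix $\widetilde C_t(X)\mathfrak N(\widetilde C_t)^{-1/2}$. It shows that $\beta_t^*$ of the numbers $\sqrt{\lambda_i}$ are $O(\delta)$, that the others stay above a positive constant, and that both output spans are smooth. This completes the induction.

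Only finitely many degrees occur. For large $c$ and small $\epsilon_0$, the thresholds of MBC therefore select exactly the prescribed ranks, and MBC stops at the same degree as for $X^*$.

The list $G_t$ is orthonormal for the gradient form, which is uniformly equivalent to the coefficient inner product on its span. It is thus a bounded, uniformly independent basis of a space within $O(\delta)$ of $\operatorname{span}(G_t^*)$. Its orthogonal projection onto $\operatorname{span}(G_t^*)$ is a basis of that space at distance $O(\delta)$. By Lemma 1, these projections form a smallest H-basis of $\mathcal I(X^*)$. Enlarging $c$ finishes the proof. ∎

## E Proof of Proposition 3

The counterexample is an instance of the Cayley–Bacharach phenomenon. The seven squarefree monomials of degree at most two have a unitriangular evaluation matrix on $X$. Hence $\mathcal I^2$ is spanned by the three polynomials $x_i^2-x_i$.

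Their gradients $(2x_i-1)e_i$ span $\mathbb R^3$ at every point of $X$. The gradients of any generating set of $J_2$ then do the same, so every cubic passes the conjectured test.

However, all of $J_2$ vanishes at $(1,1,1)$, whereas $x_1x_2x_3\in\mathcal I^3$ does not. By Theorem 1, SBC must output a cubic outside $J_2$. This cubic passes the test and is not redundant.

For the repaired test, note that $\langle G^{t-1}\rangle_t=R_t$. Suppose $g=\sum a_{g'}g'$ with $\deg a_{g'}\le t-\deg g'$. Differentiating on $X$ gives the stated identity. By Theorem 2, each multiplier agrees on $X$ with an element of $\operatorname{span}(F^{t-\deg g'})$.

Conversely, the identity says that $g-\sum a_{g'}g'\in\mathcal I^t$ has zero gradient on $X$. Lemma S1 puts this difference in $R_t$, so $g\in R_t$. ∎

## F Proof of Theorem 3

We use two published results. First, deciding whether a difference of two monomials lies in the ideal generated over $\mathbb Q$ by given such differences is EXPSPACE-hard under polynomial-time reductions (Mayr and Meyer 1982). Second, polynomial ideal membership over $\mathbb Q$ is in EXPSPACE (Mayr 1989). For rational data, membership over $\mathbb Q$ and over $\mathbb R$ coincide.

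For each multiplication needed to compute the input monomials, introduce a new variable $z$ and a relation $z-z'z''$. This preserves the quotient ring. It is therefore EXPSPACE-hard to decide whether
$$f\in Q=\langle q_1,\dots,q_s\rangle\subset\mathbb R[z_1,\dots,z_p],$$
where $\deg f\le1$, $\deg q_j\le2$, and all coefficients are integers.

### The point set

Fix an integer $d\ge2$, put $L=d+2$, and take further variables $w_1,\dots,w_r$. Let $\Omega$ be an array with rows $0,\dots,d$ and with $d+2$ columns. Define
$$\mathcal A=\mathbb R[z,w,(u_\omega)_{\omega\in\Omega}]/\langle u_\omega^2-u_\omega\rangle.$$
This ring is free over $\mathbb R[z,w]$, with basis $u^S=\prod_{\omega\in S}u_\omega$ for $S\subset\Omega$. Put $e=u^\Omega$, so that $u_\omega e=e$.

List the following elements of $\mathcal A$:

- **(a)** all $z_i$, $z_iz_j$, and $w_i$;
- **(b)** $u^S$, for each nonempty subset $S$ of a column;
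- **(c)** $fu^S$, for each subset $S$ of row $0$, and all $w_iu^S$, for each nonempty subset $S$ of one of the rows $1,\dots,d$;
- **(d)** all $q_ju^S$, for each $S\subset\Omega$.

Each entry has the form $\psi u^S$. Call $\psi$ its *label* and $S$ its *support*. Let $n$ be the length of the list, and let $\sigma:\mathcal P\to\mathcal A$ send the coordinates to its entries.

The map $\sigma$ is surjective, and its kernel has at most $n$ generators, each of degree at most two. To see this, take the relations $u_\omega^2-u_\omega$ and one relation for each coordinate other than $z_i,w_i,u_\omega$. If its support is empty, express that coordinate as a polynomial in $z$. Otherwise, express it as $u_\omega$ times a coordinate of smaller support. These relations eliminate all additional coordinates.

Let $X\subset\mathbb Z^n$ consist of the values of the list at
$$z\in\Delta(p,2L),\qquad w\in\Delta(r,L),\qquad u\in\{0,1\}^\Omega\setminus\{\boldsymbol1\}.$$
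For fixed $d$, this set is computable in time polynomial in $r$ and the input length. We have
$$n=O(p^2+s+r),\qquad m=(2^{|\Omega|}-1)\binom{p+2L}{2L}\binom{r+L}{L}.\tag{S3}$$
Below, $Q$ also denotes its extension to $\mathbb R[z,w]$.

**Lemma S3.** *For $2\le t\le L$, we have $J_t=\sigma^{-1}(Q_te)$, where*
$$Q_t=Q\quad(t\le d),\qquad Q_{d+1}=Q+f\langle w\rangle^d,\qquad Q_{d+2}=\langle1\rangle.$$
*Moreover, $\mathcal I(X)$ is generated by $J_L$ and $p+r+2$ polynomials of degree at most $L+1$.*

*Proof.* Let $g\in\mathcal I^t$ with $t\le L$. Then $\sigma(g)$ has degree at most $2L$ in $z$ and at most $L$ in $w$. Applying (G1) in each group of variables shows that $\sigma(g)$ vanishes identically for every Boolean $u\ne\boldsymbol1$. Hence $\sigma(g)=\psi e$ for some $\psi\in\mathbb R[z,w]$.

Call a monomial of $\mathcal P$ *covering* if the supports of its factors cover $\Omega$. Its image is $e$ times the product of its labels, so it vanishes on $X$. Other monomials contribute nothing to the coefficient of $e$ in the basis $(u^S)$. Thus $\psi$ is a linear combination of the label products of covering monomials of degree at most $t$.

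Since $\ker\sigma\subset J_2$, it follows that $J_t=\sigma^{-1}(Q_te)$, where $Q_t$ is generated by these label products.

The coordinates $q_je$ show that $Q\subset Q_t$. Any monomial with a factor of type (d) has its label product in $Q$.

Now consider a covering monomial with at most $d+1$ factors, none of type (d). Each row has $d+2$ cells, and a factor of type (b) covers at most one of them. Every row therefore contains the nonempty support of a factor of type (c). There are $d+1$ rows, so the monomial has exactly one factor per row, and that factor covers the whole row. Its label product is $fw^\gamma$ with $|\gamma|=d$, and all such products occur.

Finally, the product of the $d+2$ full columns has label $1$. This determines every $Q_t$.

For the last claim,
$$\mathcal P/J_L\cong\mathcal A/\mathcal Ae\cong\prod_{u\ne\boldsymbol1}\mathbb R[z,w].$$
By (G2), the image of $\mathcal I(X)$ is generated by $p+1$ polynomials of degree $2L+1$ in $z$ and $r+1$ polynomials of degree $L+1$ in $w$. Using the coordinates $z_iz_j$, all of them lift to degree at most $L+1$. ∎

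### Statement 1

Take $d=2$ and $r=1$. By Lemma S3, $J_3=J_2$ if and only if $fw_1^2\in Q$, which holds if and only if $f\in Q$. This proves hardness.

For any input $X$, rational bases of $\mathcal I^2$ and $\mathcal I^3$ can be computed in polynomial time by linear algebra. Polynomially many ideal membership tests then decide whether $J_3=J_2$. The problem is therefore in EXPSPACE.

### Statement 2

Suppose $f\in Q$. Take the following polynomials:

- a basis of $\mathcal I^1$, whose span contains the coordinates $q_je$;
- the generators of $\ker\sigma$ described above;
- the product of the $d+2$ full-column coordinates;
- the $p+r+2$ polynomials of Lemma S3.

The first group generates $J_1$. The first two generate $J_2=\dots=J_{d+1}$. The third gives $J_{d+2}$, and the fourth gives $J_{d+3}=\mathcal I(X)$. These polynomials form a compatible basis, so
$$\mu(X)\le2n+p+r+3\le3n.$$

Suppose instead that $f\notin Q$. The ring $E=\mathbb R[z]/(Q:f)$ is then nonzero. By Lemma S3,
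$$J_{d+1}/J_d\cong(Q+f\langle w\rangle^d)/Q\cong\bigoplus_{|\gamma|\ge d}E\,w^\gamma,$$
where $\mathcal P$ acts through $\sigma$ followed by $u=\boldsymbol1$. Modulo $\langle w\rangle$, this module is free over $E$ of rank $\binom{r+d-1}{d}$. It needs at least that many generators, so
$$\mu(X)\ge\mu_{d+1}\ge\binom{r+d-1}{d}\ge\frac{r^d}{d!}.$$

Choose $d\ge2$ with $3/(d+3)<\eta$. Let $\ell$ be the maximum of $p$, $s$, and a sufficiently large constant, and put $r=\ell^{2L}$. By (S3), with constants depending only on $d$,
$$n=O(r),\qquad m=\Omega(r^{d+2}),\qquad m=O(r^{d+3}).$$
If $f\in Q$, then $\mu(X)=O(m^{1/(d+2)})$, which is at most $m^\eta$. If $f\notin Q$, then $\mu(X)=\Omega(m^{d/(d+3)})$, which is at least $m^{1-\eta}$. The reduction runs in polynomial time.

### The consequence

A redundancy test would decide the problem in statement 1. Counting the elements of a compatible basis of size less than $m^{1-2\eta}\mu(X)$ would distinguish the two cases in statement 2. A polynomial-space algorithm for either task would thus give PSPACE $=$ EXPSPACE, contradicting the space hierarchy theorem. ∎
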